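# THE NUMBER OF TESTS NEEDED FOR PRUNING A LINEAR PROGRAM IN $R^d$ AND RELATED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo's algorithm for linear programming in $R^3$ tests two planes against the optimum and then discards a constant fraction of the constraints. We determine how many such tests are needed in each fixed dimension $d\ge2$, when the discarded constraints must follow from the remaining ones and the answers. The number is exactly $\lfloor\log_2 d\rfloor$. Thus one test suffices in $R^3$, and two suffice in $R^7$ but not in $R^8$. The tests can be found in linear time, although the fraction we obtain is extremely small. With one more test the best fraction is $2^{-\Theta(d)}$, and it remains so until the number of tests is linear in $d$. It also follows that, for large $n$, every $d$-polytope with $n$ facets can be cut into $\lfloor d/2\rfloor+1$ or fewer convex pieces, each with at most $(1-c)n$ facets, where $c>0$ depends only on $d$. This number of pieces is best possible.

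**Key words.** linear programming, prune-and-search, lower bound, neighborly polytope, Ramsey theorem, illumination

## 1. Introduction.

Linear programs in two and three variables were solved in linear time by Megiddo [M1] and, independently, by Dyer [D1]. Their basic operation is a *test*, which determines on which side of a chosen hyperplane the optimum lies. A few tests make a constant fraction of the constraints redundant, and the process is repeated. In [M1], one test removes $1/4$ of the constraints in $R^2$, and two tests remove $1/16$ of them in $R^3$. Each test calls for solving programs in one variable fewer, so tests are the expensive part of the method.

The concluding section of [M1] explains why the same construction does not work with $d-1$ tests in $R^d$ when $d>3$. The extension in [M2] uses exponentially many tests per round. The dependence of the running time on $d$ was later reduced by Clarkson [Cl] and Dyer [D2], and, through derandomized sampling, by Chazelle and Matoušek [CM] and Chan [Ch].

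The schemes of [M1], [M2], [Cl], [D2] pair the constraints and locate the optimum relative to one dividing hyperplane in $R^{d-1}$ for each pair. No scheme of this kind can manage with fewer than $d-1$ tests. After fewer tests, the region described by the answers contains a line, and a line crosses all but $d-2$ of any hyperplanes in general position. We know of no earlier method which uses fewer than $d-1$ tests.

We show that the true number is $\lfloor\log_2d\rfloor$. The saving comes from using the fact that the optimum is *feasible*. The retained constraints then take part in proving that the others are redundant, and the optimum need not be located relative to any dividing hyperplanes. Our test hyperplanes may have any direction, whereas those of [M1] are vertical. The matching lower bound holds for every rule which justifies its discards by the constraints and the answers alone. These are results about the number of tests. They neither improve nor bound from below the running time of linear programming.

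In $R^3$ the result says that every convex polytope with many facets has a constant fraction of them in each of the two closed half spaces of some plane. For general convex sets there is no such theorem, even in $R^2$. Villanger's example (see Tverberg [T]) consists of arbitrarily many disjoint segments, no two of which can be separated by a line from two others. We show that the statement for polytopes fails in $R^4$.

Several known ideas enter the proofs. The lower bound uses a variant of the neighborly polytopes of Carathéodory and Gale [G]. The volume argument in §4.1 is the one which bounds the fractional illumination number (Naszódi [N1]; see also [AS]), and the example in §4.3 is related to Naszódi's spiky ball [N2]. Proposition 3 is a version, with explicit coordinates, of Pór's universality theorem for vector sequences [P, Thm. 1.3], which continues work of Rosenthal and of Bukh, Loh and Nivasch [BLN]. Averaging over subsequences to obtain a constant fraction is familiar from positive fraction Erdős–Szekeres theorems (see [BV], [PS]).

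The model and the results are stated in §2, and the lower bound is proved in §3. In §4 we study strategies with at least one test to spare. The optimal strategy, which is the hardest part, is given in §5. The Appendix contains the Ramsey argument used there.

## 2. The pruning problem.

**2.1. Preliminaries.** A *system* $H$ is a list of $n$ affine functions on $R^d$, where $d\ge 2$. Repetitions and degeneracies are allowed. Its feasible set is
$$P(H)=\{x: h(x)\ge0\text{ for all }h\in H\},$$
which we assume to be nonempty.

A *strategy* is a binary tree. Each internal node carries a nonconstant affine function $g$, and its two outgoing edges carry the answers $g\ge0$ and $g\le0$. The depth of the tree is the number of tests. The *cell* of a leaf is the set of points satisfying all the answers on its path. If a construction below produces a constant $g$, that test is skipped and a true answer is followed.

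A sublist $S$ of $H$ is *discardable* in a cell $C$ if
$$P(H\setminus S)\cap C=P(H)\cap C.$$
Once an optimum is known to lie in $C$, we may replace $S$ by the few inequalities defining $C$. This holds for any objective function, including the quadratic ones considered in [M1]. A strategy *discards $k$ constraints* if every cell meeting $P(H)$ has a discardable sublist of size at least $k$.

Let $\beta(d,q)$ be the supremum of the numbers $c$ such that, for all sufficiently large $n$, every system of size $n$ in $R^d$ has a strategy of depth at most $q$ which discards $cn$ constraints. In this notation [M1] gives $\beta(2,1)\ge1/4$ and $\beta(3,2)\ge1/16$.

**2.2. The results.**

THEOREM 1. *For every $n\ge5d$ there is a system defining a $d$-polytope with $n$ facets for which no strategy with at most $\lfloor d/2\rfloor$ leaves discards $5d$ constraints. In particular, $\beta(d,q)=0$ for $q<\lfloor\log_2d\rfloor$.*

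THEOREM 2. (a) *If $q>\lfloor\log_2d\rfloor$, then*
$$\beta(d,q)\ge b_d:=\frac1{(d+1)\binom{2d}{d}}.$$
(b) *There is an absolute constant $\delta>0$ such that $\beta(d,q)\le2^{-\delta d}$ whenever $d$ is sufficiently large and $q\le\delta d$.*

THEOREM 3. *For every $d$ there is a $c_d>0$ such that every system of sufficiently large size $n$ has a strategy which discards $c_dn$ constraints, has at most $\lfloor d/2\rfloor+1$ leaves, and has depth at most $\lfloor\log_2d\rfloor$. For fixed $d$, the strategy and its discardable sublists can be computed deterministically with $O(n)$ arithmetic operations and comparisons.*

Consequently, $\beta(d,q)>0$ if and only if $q\ge\lfloor\log_2d\rfloor$.

## 3. The lower bound.

**3.1. The polytope.** Put $M=\lfloor d/2\rfloor$ and $\alpha=2\pi/n$, where $n\ge5d$. Let $\mathcal T_k$ be the space of real trigonometric polynomials in $\theta$ of degree at most $k$. If $d$ is even, let $W=\mathcal T_M$. If $d$ is odd, let $W$ be spanned by $\mathcal T_M$ and
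$$\omega(\theta)=\cos\big((M+1)\theta-M\alpha/2\big).$$
In both cases $\dim W=d+1$. We identify $R^d$ with the members of $W$ whose constant term is 1. Affine functions on $R^d$ are then the same as linear functionals on $W$. Our constraints are
$$h_t(p)=p(t\alpha)\ge0\qquad(t\in Z_n).$$

The values $h_t(p)$ determine $p$, and their average is its constant term. Hence the feasible set $P$ is bounded. The point $p=1$ is interior to $P$. At $p=1-\cos(\theta-t\alpha)$ only $h_t$ is tight, so every constraint defines a facet.

Any $M$ of these facets meet. We need a little more, namely a common vertex which avoids the test hyperplanes.

PROPOSITION 1. *Suppose that $k\le\binom M2$ hyperplanes in $R^d$ are given, together with sets $S_1,\dots,S_M\subset Z_n$ of size at least $4k+5M$. Then $P$ has a vertex $x^*$ such that*

(i) *$x^*$ lies on none of the given hyperplanes;*

(ii) *exactly $d$ constraints are tight at $x^*$, and they form a system of affine coordinates on $R^d$;*

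(iii) *every $S_j$ contains the index of a tight constraint.*

*Proof.* For $t_1,\dots,t_M\in Z_n$, put $t_0=-(t_1+\dots+t_M)$ and
$$f_j=\cos(\alpha/2)-\cos(\theta-t_j\alpha-\alpha/2)\quad(1\le j\le M),\qquad f_0=1-\cos(\theta-t_0\alpha).$$
Let $p=f_1\cdots f_M$ if $d$ is even, and $p=f_0f_1\cdots f_M$ if $d$ is odd. In the latter case the part of $p$ of degree $M+1$ is a fixed nonzero multiple of $\omega$. Thus $p\in W$ in both cases.

We have $p(t\alpha)\ge0$ for all $t\in Z_n$. Equality holds precisely at the indices $t_j,t_j+1$ $(1\le j\le M)$ and, for odd $d$, at $t_0$. Let $x^*$ be $p$ divided by its constant term, which is positive. If these $d$ indices are distinct, the corresponding functionals are linearly independent, because $\mathcal T_M$ interpolates arbitrary values at $2M+1$ points. Then $x^*$ is a vertex satisfying (ii). It remains to choose $t_j\in S_j$ so that the indices are distinct and (i) holds.

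Write $z_j=e^{-it_j\alpha}$ and $Z=z_1\cdots z_M$. Then
$$f_j=\cos\frac\alpha2-\frac{z_je^{i(\theta-\alpha/2)}+z_j^{-1}e^{-i(\theta-\alpha/2)}}2,\qquad f_0=1-\frac{Z^{-1}e^{i\theta}+Ze^{-i\theta}}2 .$$
Let $g\neq0$ be the functional defining one of the hyperplanes, extended complex-linearly. (If there is such a hyperplane, then $M\ge2$.) The value $g(p)$ is a Laurent polynomial $G(z_1,\dots,z_M)$ with all exponents between $-2$ and $2$. We claim that $G$ is not the zero polynomial. Suppose it is.

If $d$ is even, the coefficient in $p$ of $\prod z_j^{\epsilon_j}$, where $\epsilon_j\in\{-1,0,1\}$, is a nonzero multiple of $e^{i(\epsilon_1+\dots+\epsilon_M)\theta}$. Hence $g$ vanishes on $\mathcal T_M=W$, a contradiction.

If $d$ is odd, consider the monomials containing $z_1^2$. They are $z_1Z\prod_{j>1}z_j^{\epsilon_j}$, and their coefficients in $p$ are nonzero multiples of $e^{i(\epsilon_2+\dots+\epsilon_M)\theta}$. Hence $g$ vanishes on $\mathcal T_{M-1}$, and so
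$$G=A_+(z)\,g(e^{iM\theta})+A_-(z)\,g(e^{-iM\theta})+A_0\,g(\omega).$$
Here $A_0$ is a nonzero constant, $A_+$ is a nonzero combination of $z_1^{-1},\dots,z_M^{-1},Z$, and $A_-$ is a nonzero combination of their reciprocals. Since $M\ge2$, these $2M+2$ monomials are distinct and nonconstant. The three values of $g$ must therefore vanish, and again $g=0$. This proves the claim.

Multiply together the $k$ polynomials $Z^2G$ and the following factors:

- $z_j-\zeta z_l$, for $j<l$ and $\zeta\in\{1,e^{i\alpha},e^{-i\alpha}\}$;
- $z_jZ-\zeta$, for $1\le j\le M$ and $\zeta\in\{1,e^{i\alpha}\}$.

The product is a nonzero polynomial whose degree in each variable is at most
$$4k+3(M-1)+(2M+2)=4k+5M-1.$$
It cannot vanish throughout a Cartesian product of sets of size at least $4k+5M$. Choose $t_j\in S_j$ for which it does not vanish. The factors $Z^2G$ give (i), and the other factors make the $d$ indices distinct. $\square$

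**3.2. Proof of Theorem 1.** Suppose a strategy with at most $M$ leaves discards $5d$ constraints. It has $k\le M-1\le\binom M2$ test hyperplanes, and $4k+5M\le5d$. List the discardable sets of the cells meeting $P$ as $S_1,\dots,S_M$, with repetitions if necessary, and take $x^*$ from Proposition 1.

By (i), $x^*$ is interior to a cell. By (iii), a constraint $h$ discarded in that cell is tight at $x^*$. By (ii), there are points arbitrarily close to $x^*$ which violate $h$ and no other constraint. This contradicts discardability. Finally, a tree of depth less than $\lfloor\log_2d\rfloor$ has at most $M$ leaves. $\square$

The vertex $x^*$ is the unique minimizer over $P$ of the sum of its tight constraints, and no test passes through it. The failure thus occurs on an actual linear program, and it would not help to let a test report that its hyperplane contains the optimum.

## 4. Pruning with additional tests.

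**4.1. Preliminaries.** We begin the proof of Theorem 2(a). Zero functions can always be discarded, so assume that $H$ has none. Choose a nonzero linear space $V$ of affine functions maximizing $|H\cap V|/\dim V$. Put $H'=H\cap V$ and $r=\dim V$. By maximality, every proper subspace of $V$ misses at least $|H'|/r\ge n/(d+1)$ members of $H'$. In particular, $H'$ spans $V$.

Each point of $R^d$ defines an element of the dual space $V^*$ by evaluation. It is therefore enough to prove the required implications among constraints in $V^*$. Let
$$K=\{\xi\in V^*:\xi(h)\ge0\text{ for all }h\in H'\},\qquad \sigma=\sum_{h\in H'}h,\qquad B=\{\xi\in K:\xi(\sigma)=1\}.$$

If $K=\{0\}$, then $H'$ positively spans $V$. By Carathéodory's theorem, applied to a basis and its negative, some $2r^2$ or fewer members already do so. The rest of $H'$ is then discardable without any test. We may thus assume that $K\ne\{0\}$. Then $B$ is a nonempty compact convex set of dimension at most $d$, and $K$ is the cone over $B$.

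PROPOSITION 2. *For every $\xi\in B$ there are $g\in V$ and $S\subset H'$ such that $\xi(g)>0$, $|S|\ge b_dn$, and*
$$\eta\in B,\ \ \eta(g)\ge0\quad\Longrightarrow\quad\eta(h)>0\ \text{ for all }h\in S.$$

*Proof.* At least $n/(d+1)$ members $h$ of $H'$ have $\xi(h)>0$. For these put $\hat h=h/\xi(h)$, and let $Q$ be the convex hull of $\sigma$ and all the $\hat h$. Since $\xi=1$ on $Q$, its dimension $k$ is at most $d$.

The Rogers–Shephard inequality [RS] states that a $k$-dimensional convex body satisfies $\operatorname{vol}_k(Q-Q)\le\binom{2k}k\operatorname{vol}_kQ$. Choose $w$ uniformly in $Q-Q$. Since $\hat h-Q\subset Q-Q$, each point $\hat h-w$ lies in the relative interior of $Q$ with probability at least $1/\binom{2d}d$. Fix a $w$ for which this happens for a sublist $S$ of size at least $b_dn$.

A relative interior point of $Q$ is a convex combination of all the generating points with positive weights. Hence there is an $\epsilon>0$ such that each $\hat h-w$, $h\in S$, is such a combination with weight at least $2\epsilon$ on $\sigma$. It follows that $\eta(\hat h)\ge\eta(w)+2\epsilon$ for $\eta\in B$. As $\xi(w)=0$, the function $g=w+\epsilon\sigma$ has the required properties. $\square$

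**4.2. The strategy.** Consider the compact convex sets $\{\eta\in B:\eta(g)\le0\}$, with one $g$ from Proposition 2 for each $\xi\in B$. They have no common point. By Helly's theorem, some $d+1$ or fewer have no common point. By the minimax theorem, a nonnegative combination of the corresponding functions is positive on $B$. After omitting zero terms and rescaling, we have $g_1,\dots,g_k$, $k\le d+1$, whose sum is positive on $B$. Let $S_1,\dots,S_k$ be their sublists.

Start with $J=\{1,\dots,k\}$. Split $J$ into nearly equal parts $J',J''$ and test $\sum_{j\in J'}g_j$. Continue with $J'$ if the answer is $\ge0$, and with $J''$ if it is $\le0$. At all times $\sum_{j\in J}g_j$ is nonnegative on the part of $B$ consistent with the answers. After at most $\lceil\log_2(d+1)\rceil=\lfloor\log_2d\rfloor+1$ tests, a single index $j$ remains.

If one answer to a test is impossible on the current part of $B$, skip the test and follow the other answer. This does not change that part of $B$. It ensures that the cone $C\subset V^*$ defined by the answers at any leaf contains a point $\eta_0\in B$.

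All members of $S_j$ are positive on $(K\cap C)\setminus\{0\}$. Retain one member $h_0$ of $S_j$ and discard the others. Suppose that some $\eta\in C$ satisfies the retained constraints of $H'$ but is not in $K$. At the last point of $K$ on the segment from $\eta_0$ to $\eta$, a member of $S_j$ vanishes. That point must be $0$. Then $\eta$ is a negative multiple of $\eta_0$ and violates $h_0$, a contradiction.

In all cases we have discarded $b_dn-O(d^2)$ constraints. This proves Theorem 2(a). $\square$

**4.3. An example with an exponentially small fraction.** Let $M=\lfloor d/2\rfloor$. There is a set $A$ of $\lfloor\exp(M/144^2)\rfloor$ unit vectors in $R^M$ whose pairwise inner products are at most $1/72$. Indeed, take independent random vectors with coordinates $\pm M^{-1/2}$. By Hoeffding's inequality a given pair fails with probability at most $\exp(-2M/144^2)$, and the union bound applies.

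Take $\ell$ distinct angles $\varphi\in(0,\pi/2)$. For each of them and all $a,a'\in A$, impose the constraint
$$(\cos\varphi)\,a\cdot y+(\sin\varphi)\,a'\cdot z\le1\qquad(y,z\in R^M).$$
If $d$ is odd, the last variable is unused, and we set it to zero below. The size $n=\ell|A|^2$ can be made arbitrarily large.

Given a strategy of depth at most $q$, take a cell $C$ containing the origin, which is feasible. Setting the linear parts of its tests to zero, separately in $y$ and in $z$, gives subspaces $Y,Y'\subset R^M$ of codimension at most $q$ with $Y\times Y'\subset C$. Let $\Pi$ be the orthogonal projection onto $Y^\perp$. Call $a\in A$ *bad for $Y$* if $\|\Pi a\|>1/3$.

The unit sphere of $Y^\perp$ has a 1-net of at most $3^q$ points. Each bad $a$ satisfies $a\cdot v\ge1/6$ for some net point $v$. If $k$ vectors satisfy this for the same $v$, the squared length of their sum is at least $k^2/36$ and at most $k+k^2/72$, so $k\le72$. Hence at most $72\cdot3^q$ vectors are bad for $Y$. The same holds for $Y'$.

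If $a$ is not bad for $Y$, then $y_a=a-\Pi a\in Y$ satisfies $a\cdot y_a\ge8/9$, while $b\cdot y_a\le1/72+1/3$ for every other $b\in A$. Consider a constraint $(a,a',\varphi)$ where $a$ is not bad for $Y$ and $a'$ is not bad for $Y'$. By scaling we obtain $y\in Y$ and $z\in Y'$ such that
$$a\cdot y=\cos\varphi>b\cdot y\quad(b\ne a),\qquad a'\cdot z=\sin\varphi>b\cdot z\quad(b\ne a').$$
At $(y,z)$ the left side of a constraint with angle $\varphi'$ is at most $\cos(\varphi-\varphi')$, and it equals 1 only for $(a,a',\varphi)$. A slightly larger multiple of $(y,z)$ lies in $C$ and violates this constraint alone, so the constraint cannot be discarded.

It follows that $\beta(d,q)\le144\cdot3^q/|A|$, which proves Theorem 2(b). $\square$

## 5. Pruning with $\lfloor\log_2d\rfloor$ tests.

**5.1. Preliminaries.** The construction is modeled on a property of polynomials. A nonnegative polynomial of degree at most $d$, unless identically zero, has at most $\lfloor d/2\rfloor$ distinct real roots, since each is a multiple root. Among $\lfloor d/2\rfloor+1$ disjoint intervals, one is therefore free of roots. We shall find constraints which behave like evaluations of a polynomial at widely spaced arguments, and search for such an interval by bisection.

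Let $V$ be a linear space of affine functions, of dimension $N=D+1$, where $1\le D\le d$. Let $[v_1,\dots,v_N]$ be a determinant on $V$. Given a sequence
$$u_1,\dots,u_D,\ \ h_1,\dots,h_L,\ \ w_1,\dots,w_D$$
in $V$, define linear functionals
$$a_k(v)=[u_1,\dots,u_k,v,w_{k+1},\dots,w_D]\qquad(0\le k\le D)$$
and ratios $r_k=a_{k+1}/a_k$ for $0\le k<D$. Call the sequence *stretched* if, for a suitable sign of the determinant,

(i) $a_0,\dots,a_D$ are linearly independent;

(ii) $a_k(h_t)>0$ for all $k$ and $t$;

(iii) $r_k(h_{t+1})\ge4r_k(h_t)$ for all $k<D$ and $t<L$.

PROPOSITION 3. *For all $D\ge1$ and $L\ge2$ there is an $R$ such that every sequence of $R$ vectors in $V$, any $D+1$ of which are linearly independent, has a stretched subsequence of length $2D+L$.*

The proof is in the Appendix.

Fix a stretched sequence, and let $e_0,\dots,e_D$ be the basis of $V$ dual to $a_0,\dots,a_D$. Fix also a point $x\in R^d$ at which some $e_k$ is nonzero. Then
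$$h_t(x)=\sum_{k=0}^DT_k(t),\qquad\text{where }T_k(t)=a_k(h_t)e_k(x).$$
Let $\mu(t)=\max_k|T_k(t)|>0$, and let $\kappa(t)$ be the least index attaining this maximum.

For $j<k$, the ratio $a_k/a_j$ grows by a factor of at least $4^{k-j}$ from $h_t$ to $h_{t+1}$. Hence $\kappa$ is nondecreasing. For the same reason, if $1<t<L$, then
$$|T_j(t)|\le4^{j-\kappa(t-1)}\mu(t)\ \text{ for }j<\kappa(t-1),\qquad |T_j(t)|\le4^{\kappa(t+1)-j}\mu(t)\ \text{ for }j>\kappa(t+1).$$
Summing the two geometric series gives
$$\sum_{j<\kappa(t-1)}|T_j(t)|+\sum_{j>\kappa(t+1)}|T_j(t)|\le\tfrac23\mu(t).\tag{1}$$

Call a position $t$, $1<t<L$, *calm* if $\kappa(t-1)=\kappa(t+1)$. By (1),
$$t\text{ calm and }h_t(x)\ge0\quad\Longrightarrow\quad e_{\kappa(t)}(x)>0\ \text{ and }\ h_t(x)\ge\mu(t)/3.\tag{2}$$
The function $\kappa$ has at most $D$ jumps, so at most $2D$ of these positions are not calm.

The next proposition corresponds to the fact that roots are multiple.

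PROPOSITION 4. *Let $4\le t\le L-3$. If $h_{t-2}(x)\ge0$, $h_{t+2}(x)\ge0$ and $\kappa(t+3)\le\kappa(t-3)+1$, then $h_t(x)>0$.*

*Proof.* Between $t-3$ and $t+3$ the function $\kappa$ has at most one jump, and its size is one. If $t$ is calm, then at least one of $t-2,t+2$ is calm with the same value of $\kappa$. If $t$ is not calm, then both $t-2$ and $t+2$ are calm, with the consecutive values $\kappa(t-1)$ and $\kappa(t+1)$.

In either case (2) gives $e_j(x)>0$ for all $j$ with $\kappa(t-1)\le j\le\kappa(t+1)$. The corresponding terms $T_j(t)$ are positive, and one of them equals $\mu(t)$. Now (1) gives $h_t(x)\ge\mu(t)/3$. $\square$

**5.2. Testing the dominant index.** Although $\kappa$ depends nonlinearly on $x$, a single linear test gives enough information about it. For $0\le j<D$ and $1\le b\le L-6N$, define
$$g_{j,b}=\sum_{s=b+1}^{b+2N-1}\frac{h_s}{2^sa_j(h_s)}\ -\sum_{s=b+4N+1}^{b+6N-1}\frac{h_s}{2^sa_j(h_s)}.$$

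PROPOSITION 5. *Suppose that $h_s(x)\ge0$ for $b<s<b+6N$. If $g_{j,b}(x)\ge0$, then $\kappa(b)\le j$. If $g_{j,b}(x)\le0$, then $\kappa(b+6N)\ge j+1$.*

*Proof.* Put $\nu(s)=\mu(s)/(2^sa_j(h_s))$. At $x$, the summand with index $s$ lies between $0$ and $N\nu(s)$. By (2), it is at least $\nu(s)/3$ if $s$ is calm. Each of the two sums runs over $2D+1$ positions, so each includes a calm one.

Suppose $\kappa(b)>j$. For $b\le s<b+6N$ the index $k=\kappa(s)$ exceeds $j$, so $a_k/a_j$ grows at least fourfold from $h_s$ to $h_{s+1}$. Thus $\nu(s+1)\ge2\nu(s)$. The first sum is at most $2N^2\nu(b+2N-1)$. The second is at least
$$\tfrac13\nu(b+4N+1)\ge\tfrac13\,4^{N+1}\,\nu(b+2N-1).$$
Since $4^{N+1}>6N^2$, we obtain $g_{j,b}(x)<0$.

Suppose instead that $\kappa(b+6N)\le j$. For $b\le s<b+6N$ the index $k=\kappa(s+1)$ is at most $j$, so $a_k/a_j$ does not grow from $h_s$ to $h_{s+1}$. Thus $\nu(s+1)\le\nu(s)/2$. The same estimates, with the two sums exchanged, give $g_{j,b}(x)>0$. $\square$

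**5.3. The search.** From now on let
$$m=\lfloor D/2\rfloor+1,\qquad t_i=4+(i-1)(6N+6)\quad(1\le i\le m),\qquad L=t_m+3.$$
We call the positions $t_i$ *slots*. The members of the stretched sequence outside the slots, including the $u$'s and $w$'s, form its *frame*. Let $F_i$ be the set of all $h\in V$ satisfying
$$a_0(h)>0,\qquad 4r_k(h_{t_i-1})\,a_k(h)\le a_{k+1}(h)\le\tfrac14r_k(h_{t_i+1})\,a_k(h)\quad(0\le k<D).\tag{3}$$
These sets depend only on the frame. No two slots are adjacent, so a new filling of the slots gives a stretched sequence exactly when, for every $i$, slot $i$ is filled from $F_i$.

PROPOSITION 6. *There is a strategy, depending only on the frame, with leaves numbered $1,\dots,m$ and depth at most $\lceil\log_2m\rceil=\lfloor\log_2D\rfloor$, which has the following property. If $x$ satisfies the frame constraints and lies in the cell of leaf $i$, then $h(x)\ge0$ for every $h\in F_i$.*

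*Proof.* Maintain an interval $[l,l']$ of slot numbers, initially $[1,m]$. While $l<l'$, put $i=\lfloor(l+l')/2\rfloor$ and test $g_{2i-1,\,t_i+3}$. Set $l'=i$ if the answer is $\ge0$, and $l=i+1$ if it is $\le0$. The test is defined because $2i-1\le2m-3<D$. It involves only the frame, because $(t_i+3)+6N=t_{i+1}-3$.

Let $x$ satisfy the frame constraints and lie in the cell of leaf $i$, and let $h\in F_i$. If all the $e_k$ vanish at $x$, then $h(x)=0$. Otherwise, put $h$ in slot $i$ and consider $\kappa$ for the resulting stretched sequence. The inequalities
$$\kappa(t_l-3)\ge2l-2,\qquad\kappa(t_{l'}+3)\le2l'-1$$
hold initially, since $0\le\kappa\le D\le2m-1$. By Proposition 5 every answer preserves them. At the leaf $l=l'=i$, so $\kappa(t_i+3)\le\kappa(t_i-3)+1$. Proposition 4 now gives $h(x)>0$. $\square$

**5.4. The algorithm.** We next show that some frame makes all the $F_i$ large, unless the system is so degenerate that no test is needed.

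PROPOSITION 7. *For every $D\ge0$ there is a $\gamma_D>0$ such that every nonempty list $H$ spanning a space of dimension at most $D+1$ has one of the following properties.*

(i) *For some $h_0\in H$, the set $\{\lambda h_0:\lambda\ge0\}$ contains at least $\gamma_D|H|$ members of $H$.*

(ii) *In some subspace of dimension at least two there is a stretched sequence of members of $H$, of the length prescribed in §5.3 for that dimension, such that every $F_i$ contains at least $\gamma_D|H|$ members of $H$.*

*Proof.* We may take $\gamma_0=1/2$. For $D\ge1$, take $R$ from Proposition 3 and put $\gamma_D=2^{-R}\gamma_{D-1}/(D+1)$. By induction we may assume that $H$ spans a space of dimension exactly $D+1$.

Draw $R$ members of $H$ independently and uniformly. In every outcome, some $D+1$ positions hold dependent vectors, or some $2D+L$ positions hold a stretched sequence. There are at most $2^R$ sets of positions, so one particular event of one of these two kinds has probability at least $2^{-R}$.

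Suppose it is a dependence. By symmetry, the last of $D+1$ random members lies in the span of the first $D$ with probability at least $2^{-R}/(D+1)$. Some subspace of dimension at most $D$ therefore contains at least this fraction of $H$. Apply the induction hypothesis to the members in that subspace.

Otherwise, a random sequence of length $2D+L$ is stretched with probability at least $2^{-R}$. Fix the members outside the slots so that the conditional probability is still at least $2^{-R}$. This conditional probability equals $\prod_i|H\cap F_i|/|H|$. Each factor is thus at least $2^{-R}\ge\gamma_D$. $\square$

*Proof of Theorem 3.* Regard affine functions as points of $R^{d+1}$. Let $\mathcal F$ be the family of intersections of at most $2d+2$ open or closed half spaces. It contains the sets in Proposition 7(i). It also contains every $F_i$, since (3) consists of $2D+1$ inequalities and $V$ is defined by $2(d-D)$ more.

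We use the following result on $\epsilon$-approximations ([Ma]; see also [CM]). For fixed $d$ and $\epsilon>0$, one can compute deterministically in $O(n)$ time a nonempty sublist $H_0$ of $H$, of size bounded in terms of $d$ and $\epsilon$, such that
$$\left|\frac{|H_0\cap F|}{|H_0|}-\frac{|H\cap F|}{n}\right|\le\epsilon\qquad\text{for all }F\in\mathcal F.$$

Take $\epsilon=\gamma_d/2$. Find the ray or the stretched sequence of Proposition 7 for $H_0$ by exhaustive search, which takes constant time. The ray, or each of the sets $F_i$, contains at least $\gamma_dn/2$ members of $H$. These can be listed in $O(n)$ time.

In the case of a ray, retain $h_0$ and discard the other members on the ray without any test. In the case of a stretched sequence, use the strategy of Proposition 6. At leaf $i$, retain the frame and discard all other members of $H$ in $F_i$. The size of the frame is bounded in terms of $d$, so $c_d=\gamma_d/4$ works for large $n$. The bounds on the leaves and the depth follow from $D\le d$. $\square$

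**5.5. A remark on cutting polytopes.** By a *dissection* of a $d$-polytope we mean a family of convex $d$-polytopes with disjoint interiors whose union is the given polytope.

COROLLARY. *Fix $d\ge2$ and let $n$ be sufficiently large. Every $d$-polytope with $n$ facets has a dissection into at most $\lfloor d/2\rfloor+1$ pieces, each with at most $(1-c_d/2)n$ facets. For the polytope of §3, every dissection into at most $\lfloor d/2\rfloor$ pieces has a piece with more than $n-2d^2$ facets.*

*Proof.* Apply Theorem 3 to the facet inequalities, and take the full-dimensional intersections of the cells with the polytope. Each is defined by at most $n-c_dn+\log_2d$ inequalities.

For the second assertion, suppose there are at most $M=\lfloor d/2\rfloor$ pieces, each with at most $n-2d^2$ facets. Separate every two pieces weakly by a hyperplane. Let $S_j$ consist of the original constraints which do not define a facet of the $j$th piece, repeating pieces if necessary. Since $|S_j|\ge2d^2\ge4\binom M2+5M$, Proposition 1 applies. Its vertex $x^*$ lies on no separating hyperplane, so it belongs to just one piece, which coincides with $P$ near $x^*$. All constraints tight at $x^*$ then define facets of that piece, contrary to (iii). $\square$

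A facet whose constraint is discardable in a cell cannot meet the interior of that cell. For $d=3$ and large $n$, the single test plane of Theorem 3 must therefore cut the polytope and leave at least $c_3n$ facets in each of its closed half spaces. For $d=4$, the second part of the corollary shows that no constant fraction is possible.

## 6. Conclusion.

The two tests which [M1] uses in $R^3$ are enough for pruning in every dimension up to seven, and in no higher dimension. In general, $q$ tests discard a constant fraction of every large system in $R^d$ exactly when $d<2^{q+1}$.

Using so few tests has a price. By Theorem 2(b), any strategy with $o(d)$ tests discards only an exponentially small fraction in the worst case. Above the threshold, Theorem 2(a) matches this up to the base of the exponential, although we have not given a linear-time construction of that strategy. At the threshold itself our constant $c_d$ comes from Ramsey's theorem and is far smaller. We do not know whether $\beta(d,\lfloor\log_2d\rfloor)\ge2^{-O(d)}$, nor do we know the value of $\beta(3,1)$.

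## Appendix. Stretched subsequences.

We prove Proposition 3. By Ramsey's theorem we may pass to a long subsequence in which all determinants of $D+1$ members, taken in order, have the same sign. Choose the determinant so that this sign is positive.

For members $v_1,\dots,v_{D+3}$ taken in order, and $0\le k<D$, put
$$\langle y,z\rangle=[v_1,\dots,v_k,y,z,v_{k+5},\dots,v_{D+3}],\qquad
\rho_k=\frac{\langle v_{k+1},v_{k+3}\rangle\langle v_{k+2},v_{k+4}\rangle}{\langle v_{k+1},v_{k+2}\rangle\langle v_{k+3},v_{k+4}\rangle}.$$
Color the tuple by the set of $k$ for which $\rho_k\ge2$. If $R$ is large enough, a second application of Ramsey's theorem gives a subsequence of length $2D+2L\ge D+4$ all of whose tuples have the same color.

We claim that this color contains every $k$. Take $D+4$ members in order. Use the first $k$ and the last $D-k-1$ to define $\langle\cdot,\cdot\rangle$, and denote the five in the middle by $1,\dots,5$. The form is a determinant on a two-dimensional quotient of $V$. For $a<b<c<e$ it therefore satisfies
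$$\langle a,c\rangle\langle b,e\rangle=\langle a,b\rangle\langle c,e\rangle+\langle a,e\rangle\langle b,c\rangle,$$
and all these brackets are positive. The identity for $1,2,3,5$ gives $\langle1,2\rangle/\langle1,3\rangle<\langle2,5\rangle/\langle3,5\rangle$. Together with the identity for $2,3,4,5$, this yields
$$\frac{\langle1,2\rangle\langle3,4\rangle}{\langle1,3\rangle\langle2,4\rangle}+\frac{\langle2,3\rangle\langle4,5\rangle}{\langle2,4\rangle\langle3,5\rangle}
<\frac{\langle2,5\rangle\langle3,4\rangle+\langle2,3\rangle\langle4,5\rangle}{\langle2,4\rangle\langle3,5\rangle}=1.$$
The two terms on the left are the values of $1/\rho_k$ for two tuples. One of these tuples has $\rho_k>2$, which proves the claim.

Let $u_1,\dots,u_D$ be the first $D$ members of the subsequence, and $w_1,\dots,w_D$ the last $D$. If $y$ precedes $z$ among the other $2L$ members, then $r_k(z)/r_k(y)$ is the value of $\rho_k$ for the tuple
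$$(u_1,\dots,u_{k+1},y,z,w_{k+1},\dots,w_D),$$
so it is at least 2. Taking every second one of these $2L$ members as $h_1,\dots,h_L$ gives condition (iii) of §5.1. Condition (ii) holds because ordered determinants are positive. Finally, $a_k(u_j)=0$ for $j\le k$, while $a_k(u_{k+1})>0$ for $k<D$ and $a_D(h_1)>0$. The values of $a_0,\dots,a_D$ on $u_1,\dots,u_D,h_1$ thus form a triangular matrix with nonzero diagonal, which gives (i). $\square$
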